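\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\On}{On}
\DeclareMathOperator{\Off}{Off}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
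\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}

\title[Continual release of Wasserstein-Lipschitz statistics]{The Price of Continual Release for Wasserstein-Lipschitz Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how accurately a statistic that is Lipschitz in the 1-Wasserstein distance can be privately tracked along a stream of $T$ points in $[0,1]^d$. Let $d\ge 2$ be fixed, $T$ known, $\e\le 1$, and $\e T$ large. Under $\e$-differential privacy, the optimal error for the worst such statistic is of order $(\e T)^{-d/(2d-1)}$, while the offline error is $(\e T)^{-1}$. Under $(\e,\delta)$-differential privacy with $\delta\le T^{-2}$, it is the smaller of this rate and $(\e T)^{-2d/(3d-1)}\log^{(d-1)/(3d-1)}(1/\delta)$. Thus continual release, which costs at most a polylogarithmic factor for synthetic data, has a polynomial price for downstream statistics already in the plane. These rates are polynomially better than those given by synthetic data or by periodic recomputation. They rest on a sharp composition law: offline, the optimal $\e$-private error for $k\le \e T$ worst-case Lipschitz statistics is of order $k^{1-1/d}/(\e T)$. The algorithm evaluates the statistics on partially noised synthetic data that it keeps secret. The lower bounds hold for optimal empirical risks with Lipschitz losses.
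\end{abstract}

\maketitle

\section{Introduction}

Differential privacy (DP) limits what the output of an algorithm can reveal about any one record \cite{DR}. When records arrive over time and the published figures must be kept current, each record influences many outputs. A basic question is how much accuracy this costs compared with a single offline release. We answer it for the statistics that private synthetic data in a metric space is designed to preserve.

\subsection{Continual release model}
In the model of \cite{DNPR,CSS}, an algorithm reads $x_1,\dots,x_T$ one at a time and produces an output after each. The whole sequence of outputs must be private. For counting, the loss relative to the offline problem is polylogarithmic in $T$, and its exact order is now known \cite{BDL,HL}.

Nonlinear statistics can be much harder. For constant $\e$, any statistic whose sensitivity on $t$ records is $1/t$ can be tracked by recomputing it periodically. The error is about $T^{-1/2}$ under pure DP and $T^{-2/3}$ under approximate DP. Jain, Raskhodnikova, Sivakumar and Smith \cite{JRSS} proved that these rates are essentially optimal for the largest of $d$ coordinate means, provided that $d$ grows polynomially with $T$. For fixed $d$, their problem has only a polylogarithmic loss.

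\subsection{Differentially private synthetic data}
Let $\Omega=[0,1]^d$ carry the $\ell_\infty$ metric, and let $\mu_t$ be the empirical measure of $x_1,\dots,x_t\in\Omega$. For $d\ge2$, the optimal offline error of $\e$-DP synthetic data in the Wasserstein distance $W_1$ is of order $(\e t)^{-1/d}$ \cite{BSV,HVZ23}. He, Vershynin and Zhu \cite{HVZ24} showed that, for constant $\e$, this can be achieved online with the loss of a factor $\log t$. For $d=1$ they obtained error $\mathrm{polylog}(t)/t$. The purpose of a guarantee in $W_1$ is that it transfers to the following class of downstream tasks.

\begin{definition}
A \emph{Lipschitz statistic} is a real function $F$ on the probability measures on $\Omega$ such that $|F(\mu)-F(\nu)|\le W_1(\mu,\nu)$. It is an \emph{optimal risk} if
\[
F(\mu)=\min_{f\in\cL}\int f\,d\mu
\]
for a finite family $\cL$ of $1$-Lipschitz functions on $\Omega$.
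\end{definition}

Lipschitz statistics include the optimal $k$-median cost, the training loss of the best model in a class with Lipschitz losses, and the Wasserstein distance to a statistical model.

Offline, one Lipschitz statistic can be released with error $1/(\e T)$. Online, the available general methods give roughly $T^{-1/d}$ through synthetic data and $T^{-1/2}$ through recomputation. So the near equality of the online and offline rates in \cite{HVZ24} leaves open the corresponding question for the tasks themselves. Does low dimension make continual release nearly free for them too?

\subsection{Main results}
An online algorithm for statistics $F_1,\dots,F_q$ knows $T$ and outputs estimates $A_{t,1},\dots,A_{t,q}$ at each time $t$. Define
\begin{equation}\label{eq:On}
\On(T,q)=\sup_{F_1,\dots,F_q}\ \inf_{\cA}\ \sup_{\cX\in\Omega^T}\ \max_{t\le T,\ i\le q}\ \frac tT\,\E\big|A_{t,i}-F_i(\mu_t)\big|,
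\end{equation}
where the $F_i$ are Lipschitz statistics and $\cA$ ranges over $(\e,\delta)$-DP online algorithms. The weight $t/T$ corresponds to the usual additive error for sums. Our lower bounds only use times $t\ge T/2$. The offline error $\Off(T,q)$ is defined in the same way with $t=T$ only.

Write $N=\e T$ and $\lambda=\log(1/\delta)$, with $\lambda=\infty$ if $\delta=0$, and put
\[
\Gamma(k)=\min\big\{k,\sqrt{k\lambda}\big\}.
\]
Ordinary composition answers $k$ queries offline with error $\Gamma(k)/N$. The three theorems below assume
\begin{equation}\label{eq:standing}
d\ge 2,\qquad 0<\e\le1,\qquad 0\le\delta\le T^{-2},\qquad N\ge C
\end{equation}
for a large absolute constant $C$. Throughout, the constants in $\lesssim$ and $\asymp$ depend only on $d$.

\begin{theorem}[The price of continual release]\label{thm:online}
Assume \eqref{eq:standing} and $1\le q\le\Gamma(N)^{1-1/d}$. Then $\On(T,q)\asymp\alpha$, where
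\begin{equation}\label{eq:alpha}
\alpha=\min\left\{\left(\frac{q^{d-1}}{N^{d}}\right)^{\frac1{2d-1}},\ \left(\frac{(q\lambda)^{d-1}}{N^{2d}}\right)^{\frac1{3d-1}}\right\}.
\end{equation}
The upper bound is attained in polynomial time, given an oracle that evaluates the statistics. The lower bound holds for optimal risks, even if the algorithm sees the whole stream in advance.
\end{theorem}

For one statistic, constant $\e$ and polynomially small $\delta$, the rates up to logarithms are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c|c}
 & offline & recomputation & optimal online & optimal online, $d=2$\\ \hline
pure DP & $T^{-1}$ & $T^{-1/2}$ & $T^{-d/(2d-1)}$ & $T^{-2/3}$\\
approximate DP & $T^{-1}$ & $T^{-2/3}$ & $T^{-2d/(3d-1)}$ & $T^{-4/5}$
\end{tabular}
\end{center}
For $d=1$ the gap between online and offline is polylogarithmic by \cite{HVZ24}. A polynomial price therefore appears exactly when $d\ge2$, and the exponents of \cite{JRSS} are the limits as $d\to\infty$.

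The new exponents come from the fact that Lipschitz statistics compose better than general queries of the same sensitivity.

\begin{theorem}[Composition law]\label{thm:offline}
Assume \eqref{eq:standing} and $1\le k\le N$. Then
\[
\Off(T,k)\asymp\frac{\Gamma(k)^{1-1/d}}{N}.
\]
The lower bound holds for optimal risks.
\end{theorem}

For $\delta=0$ this interpolates between the Laplace mechanism at $k=1$ and the synthetic data rate $N^{-1/d}$ at $k=N$. The last theorem treats the values of $q$ not covered by Theorem~\ref{thm:online}.

\begin{theorem}[Many statistics]\label{thm:many}
Assume \eqref{eq:standing} and $q\ge\Gamma(N)^{1-1/d}$.
\begin{enumerate}
\item If $\delta=0$, then $\On(T,q)\asymp N^{-1/d}$.
\item If $\delta\ge e^{-N}$, then
\[
\frac{(N\lambda)^{\frac{d-1}{2d}}}{N}\lesssim\On(T,q)\lesssim\frac{(T\lambda)^{\frac{d-1}{2d}}}{N}\log^3(qT).
\]
\end{enumerate}
\end{theorem}

Under pure DP, then, publishing a synthetic measure is an optimal way to track $q$ worst-case statistics precisely when $q\gtrsim N^{1-1/d}$. Under approximate DP, with constant $\e$ and with $q$ and $1/\delta$ polynomial in $T$, the error levels off at $T^{-(d+1)/(2d)}$ up to logarithms. The algorithm for part (2) takes exponential time.

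Our main algorithm builds synthetic data from a hierarchical partition, adds noise only to the counts of the $m$ coarsest cells, and keeps the result secret. This noise moves the data by about $m^{1-1/d}/N$. In return, it absorbs the coarse effect of changing a record. What remains is a displacement of order $m^{-1/d}$, so every Lipschitz statistic behaves as if its sensitivity were smaller by that factor. Answering $k$ of them costs
\[
\frac{m^{1-1/d}+\Gamma(k)\,m^{-1/d}}{N},
\]
and we take $m\asymp\Gamma(k)$. Online, accuracy $\alpha$ requires $k\asymp q/\alpha$ answers, which leads to \eqref{eq:alpha}. To avoid logarithmic losses, we give the noise in finer cells a coarser resolution in time.

The lower bound has two parts. First, a multiscale parity code stores a secret word in a point set. Changing one letter moves few points, but distant words give sets that are far apart in $W_1$. Second, a planar ``clock'' makes a single fixed optimal risk ask a new question about the secret in each block of time. The hard statistics are built for this purpose and depend on the parameters. We claim no lower bound for a particular statistic such as the $k$-median cost, and we have not tried to optimize constants.

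\subsection*{Comparison to previous results}
For general Lipschitz statistics in fixed dimension, we know of no earlier polynomial lower bound on the price of continual release, and of no upper bound for one statistic that improves polynomially on recomputation. Without a bound on the dimension, the offline error $\Gamma(k)/N$ is optimal for the usual range of $\delta$ \cite{HT,SU}. Better rates have been obtained by restricting to linear queries with metric or smooth structure \cite{HR,DHZ}. Some online lower bounds can be avoided by allowing multiplicative error \cite{ACS}. Here the statistics are arbitrary and the error is additive.

Several ingredients come from earlier work. The noisy hierarchical counts and the consistency step follow \cite{HVZ23,HVZ24}, and the noise in time is that of the binary mechanism \cite{DNPR,CSS}. Shifting a hidden noise variable is the idea behind the sparse vector technique \cite{DR} and privacy amplification by iteration \cite{FMTT}. Zou \cite{Zou} recently used a hidden perturbation of the input, together with a curvature bound, to release linear queries. Theorem~\ref{thm:many}(2) combines our construction with the median mechanism \cite{RR}.

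On the lower bound side, embedding many offline queries in one stream is the strategy of \cite{JRSS}. Our decoding step is a packing argument \cite{HT}, and De \cite{De} used nonlinear queries in such arguments. Each level of our code is the syndrome map of an expander code \cite{SS}, and the queries are random Fourier features \cite{RaRe}. The clock is an unbounded cocycle in the spirit of Besicovitch \cite{Bes}.

\subsection*{Organization of the paper}
Section~\ref{sec:prelim} collects standard facts, and Section~\ref{sec:alg} describes the algorithm. The upper bounds in Theorems~\ref{thm:online} and~\ref{thm:offline} are proved in Section~\ref{sec:upper}, and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:many} proves Theorem~\ref{thm:many}, and Section~\ref{sec:time} bounds the running time. Two probabilistic constructions are given in Appendix~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

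\subsection{Differential privacy}
Two streams in $\Omega^T$ are \emph{neighbors} if they differ in one position. Random variables $Y,Y'$ are \emph{$(\e,\delta)$-close} if
\[
\PP(Y\in S)\le e^\e\,\PP(Y'\in S)+\delta
\]
for all measurable $S$, and the same holds with $Y$ and $Y'$ exchanged. An algorithm $\cA$ is $(\e,\delta)$-DP if its full outputs on any two neighbors are $(\e,\delta)$-close. By iteration, if $\cX$ and $\cX'$ differ in at most $g$ positions, then
\begin{equation}\label{eq:group}
\PP(\cA(\cX)\in S)\le e^{g\e}\,\PP(\cA(\cX')\in S)+ge^{g\e}\delta .
\end{equation}

\subsection{Wasserstein distance}
The distance $W_1(\mu,\nu)$ is the least cost of transporting $\mu$ to $\nu$. By duality it equals the supremum of $\int f\,d\mu-\int f\,d\nu$ over $1$-Lipschitz $f$, so every minimum of such integrals is a Lipschitz statistic. Since $\Omega$ has diameter $1$, any two values of a Lipschitz statistic differ by at most $1$, and
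\begin{equation}\label{eq:stale}
t\,W_1(\mu_t,\mu_{t'})\le t-t'\qquad(1\le t'\le t).
\end{equation}
We also use that a real Lipschitz function on a subset of $\Omega$ extends to $\Omega$ with the same constant.

\subsection{Laplace and Gaussian noise}
The distribution $\Lap(\sigma)$ has density $e^{-|x|/\sigma}/(2\sigma)$. The next lemma restates the guarantees of the Laplace and Gaussian mechanisms \cite[Theorems 3.6 and A.1]{DR}.

\begin{lemma}\label{lem:output}
Let $\e\le1$, $\delta\le1/4$ and $h>0$. Let $\zeta\in\R^k$ have independent coordinates, with law $\Lap(2hk/\e)$ if $k\le\lambda$, and centered Gaussian with standard deviation $4h\sqrt{k\lambda}/\e$ otherwise. Then $\E|\zeta_i|\le4h\Gamma(k)/\e$. If $\|y-y'\|_2\le h\sqrt k$, then $y+\zeta$ and $y'+\zeta$ are $(\e/2,\delta)$-close.
\end{lemma}

Hidden noise enters the privacy analysis as follows.

\begin{lemma}\label{lem:shift}
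Let $\xi=(\xi_j)$ be a finite vector of independent variables $\xi_j\sim\Lap(\sigma_j)$, and let $\cA(\cX,\xi)$ be a randomized algorithm. Suppose that for all neighbors $\cX,\cX'$ there is a deterministic vector $b$ with $\sum_j|b_j|/\sigma_j\le\e/2$ such that $\cA(\cX,x)$ and $\cA(\cX',x+b)$ are $(\e/2,\delta)$-close for every fixed $x$. Then $\cX\mapsto\cA(\cX,\xi)$ is $(\e,\delta)$-DP.
\end{lemma}

\begin{proof}
The density $p$ of $\xi$ satisfies $p(x)\le e^{\e/2}p(x+b)$. Hence
\[
\int\PP(\cA(\cX,x)\in S)\,p(x)\,dx\le\delta+e^{\e}\int\PP(\cA(\cX',x+b)\in S)\,p(x+b)\,dx.\qedhere
\]
\end{proof}

\section{Hidden synthetic data}\label{sec:alg}

In this section and the next we assume only $d\ge2$, $0<\e\le1$ and $0\le\delta\le1/4$.

\subsection{Binary partition}
Set $\Omega_\emptyset=\Omega$. For each binary word $\theta$, split $\Omega_\theta$ into halves $\Omega_{\theta0}$ and $\Omega_{\theta1}$, cycling through the coordinates as the depth $|\theta|$ grows. A cell of depth $j$ has diameter
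\[
h_j=2^{-\lfloor j/d\rfloor}\le 2\cdot2^{-j/d}.
\]
Let $n_\theta(t)$ be the number of points among $x_1,\dots,x_t$ that lie in $\Omega_\theta$.

\subsection{Main algorithm}
Algorithm~\ref{alg:main} refreshes its answers at $K$ \emph{checkpoints}
\[
t_l=\lceil lT/K\rceil,\qquad l\in[K]=\{1,\dots,K\},
\]
where $K\le T$ is a power of two. Its perturbation and consistency steps are defined in the next two subsections. The measures $\nu_l$ that it computes are not private and are never published.

\begin{algorithm}[ht]
\caption{Tracking statistics through hidden synthetic data}\label{alg:main}
\begin{algorithmic}
\State {\bf Input:} $\e$, $\delta$, $T$, $K$, statistics $F_1,\dots,F_q$, and a stream $x_1,\dots,x_T$.
\State {\bf Initialization:} Set $k=qK$, $r=\lceil\log_2\Gamma(k)\rceil$, $D=\max\{r,d\lceil\log_2T\rceil\}$ and $h=13d\,2^{-r/d}$. Draw $(\zeta_{l,i})_{l\le K,\,i\le q}$ as in Lemma~\ref{lem:output}. Before time $t_1$, output the values of the $F_i$ at a fixed measure.
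\For{$l=1,\dots,K$, at time $t_l$}
\State {\bf (Perturbation)} Form the counts $u(l)$ in \eqref{eq:counts}, which are noisy only at depths less than $r$.
\State {\bf (Consistency)} Compute $\nu_l=\nu(t_l,u(l))$.
\State {\bf (Output)} Until the next checkpoint, output $F_i(\nu_l)+\zeta_{l,i}/t_l$ for $i\le q$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Noisy online count}
The dyadic intervals of $[K]$ are the sets obtained by repeatedly halving $[K]$, including $[K]$ itself. For $1\le a\le r$, let $\cI_a$ consist of those with at least $K4^{-a}$ elements. They have at most $2a+1$ different lengths. Draw independent variables
\[
\xi_{\theta,I}\sim\Lap(24a^3/\e),\qquad |\theta|=r-a,\quad I\in\cI_a.
\]
For $|\theta|<D$, the proposed count of the left child of $\theta$ is
\begin{equation}\label{eq:counts}
u_\theta(l)=\begin{cases}
n_{\theta0}(t_l)+\displaystyle\sum_{I\in\cI_a:\ l\in I}\xi_{\theta,I},&|\theta|=r-a,\ 1\le a\le r,\\[2mm]
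n_{\theta0}(t_l),&r\le|\theta|<D.
\end{cases}
\end{equation}

\subsection{Consistency}
Given $t>0$ and any real array $u=(u_\theta)_{|\theta|<D}$, define masses from the root down by
\[
m_\emptyset=t,\qquad m_{\theta0}=\min\{m_\theta,\max\{u_\theta,0\}\},\qquad m_{\theta1}=m_\theta-m_{\theta0}.
\]
Let $\nu(t,u)$ be the probability measure with mass $m_\theta/t$ at the center of $\Omega_\theta$ for each $|\theta|=D$. We need this map to be stable between any two arrays, since the privacy proof compares two noisy ones.

\begin{lemma}\label{lem:consistency}
For all arrays $u,u'$,
\[
t\,W_1\big(\nu(t,u),\nu(t,u')\big)\le\sum_{|\theta|<D}h_{|\theta|}\,|u_\theta-u'_\theta|.
\]
If $u_\theta=n_{\theta0}(t)$ for all $\theta$, then $W_1(\nu(t,u),\mu_t)\le h_D$.
\end{lemma}

\begin{proof}
By the triangle inequality, it suffices to increase a single entry from $u_\theta$ to $u'_\theta$. Then $m_{\theta0}$ increases by some $x\in[0,u'_\theta-u_\theta]$, and $m_{\theta1}$ decreases by $x$. At every node, the masses of both children are nondecreasing functions of the mass of the node. So the leaves below $\theta0$ can only gain mass, $x$ in total, and the leaves below $\theta1$ can only lose mass, $x$ in total. No other leaf changes. Moving this mass inside $\Omega_\theta$ costs at most $xh_{|\theta|}$.

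For the second claim, induction gives $m_\theta=n_\theta(t)$ for all $\theta$, so each point moves only within its leaf.
\end{proof}

\section{Proof of the upper bounds in Theorems \ref{thm:online} and \ref{thm:offline}}\label{sec:upper}

\subsection{Privacy}

\begin{proposition}\label{prop:privacy}
Algorithm~\ref{alg:main} is $(\e,\delta)$-DP.
\end{proposition}

\begin{proof}
Let $\cX'$ be obtained from $\cX$ by replacing one point $x$ by $x'$. Let $l_0$ index the first checkpoint at or after its arrival. Put
\[
e_\theta=\one\{x\in\Omega_{\theta0}\}-\one\{x'\in\Omega_{\theta0}\}.
\]
Then $n_{\theta0}(t_l)-n'_{\theta0}(t_l)=e_\theta\one\{l\ge l_0\}$, and $\sum_{|\theta|=j}|e_\theta|\le2$ for every $j$.

Let $\cJ_a$ be the family of maximal members of $\cI_a$ contained in $\{l_0,\dots,K\}$. These intervals are disjoint, and there is at most one of each length. They cover $\{l_0,\dots,K\}$ except for a set $\cE_a$, which is a proper subset of one shortest interval of $\cI_a$. In particular $|\cE_a|\le K4^{-a}$.

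Define the shift $b_{\theta,I}=e_\theta\one\{I\in\cJ_a\}$ for $|\theta|=r-a$. Its cost in Lemma~\ref{lem:shift} is at most
\[
\sum_{a\ge1}\frac{2(2a+1)\e}{24a^3}\le\frac\e4\sum_{a\ge1}\frac1{a^2}\le\frac\e2 .
\]
Fix $\xi$, and compare the run on $(\cX,\xi)$ with the run on $(\cX',\xi+b)$, whose variables we mark with primes. We have
\[
u_\theta(l)-u'_\theta(l)=\begin{cases}e_\theta\one\{l\in\cE_a\},&|\theta|=r-a,\\ e_\theta\one\{l\ge l_0\},&|\theta|\ge r.\end{cases}
\]
Lemma~\ref{lem:consistency} gives
\begin{equation}\label{eq:residual}
t_lW_1(\nu_l,\nu_l')\le v_l:=2\sum_{j\ge r}h_j+2\sum_{a=1}^rh_{r-a}\one\{l\in\cE_a\}.
\end{equation}
The first term is at most $8d\,2^{-r/d}$. By the triangle inequality in $\ell_2$ and $d\ge2$,
\[
\|v\|_2\le\sqrt K\,2^{-r/d}\Big(8d+4\sum_{a\ge1}2^{a/d}2^{-a}\Big)\le(8d+10)\sqrt K\,2^{-r/d}\le h\sqrt K.
\]
Thus the vectors $(t_lF_i(\nu_l))_{l,i}$ and $(t_lF_i(\nu'_l))_{l,i}$ are within Euclidean distance $h\sqrt{qK}$. By Lemma~\ref{lem:output}, the outputs of the two runs are $(\e/2,\delta)$-close. Lemma~\ref{lem:shift} completes the proof.
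\end{proof}

\subsection{Accuracy}

\begin{proposition}\label{prop:accuracy}
For every stream, all $l\le K$ and all $i\le q$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:checkpoint}
t_l\,\E|A_{t_l,i}-F_i(\mu_{t_l})|\lesssim\Gamma(qK)^{1-1/d}/\e .
\end{equation}
Moreover, for every $t\le T$,
\begin{equation}\label{eq:alltimes}
\frac tT\,\E|A_{t,i}-F_i(\mu_t)|\lesssim\frac1K+\frac{\Gamma(qK)^{1-1/d}}N .
\end{equation}
\end{proposition}

\begin{proof}
Compare $u(l)$ with the true counts in Lemma~\ref{lem:consistency}. Since $t_lh_D\le1$ and $d\ge2$,
\begin{equation}\label{eq:hidden}
t_l\,\E W_1(\nu_l,\mu_{t_l})\le t_lh_D+\sum_{a=1}^r2^{r-a}h_{r-a}(2a+1)\frac{24a^3}\e\lesssim\frac{2^{r(1-1/d)}}\e .
\end{equation}
Also $\E|\zeta_{l,i}|\lesssim2^{-r/d}\Gamma(qK)/\e$. As $2^r\asymp\Gamma(qK)$, this proves \eqref{eq:checkpoint}.

If $t_l\le t<t_{l+1}$, then $t\le2t_l$ and $t-t_l\le T/K$, so \eqref{eq:alltimes} follows from \eqref{eq:checkpoint} and \eqref{eq:stale}. If $t<t_1$, then the error is at most $1$ and $t/T\le1/K$.
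\end{proof}

Taking $K=1$ and $q=k$ in \eqref{eq:checkpoint} gives the upper bound in Theorem~\ref{thm:offline}.

For Theorem~\ref{thm:online}, consider the function $x\mapsto xN-\Gamma(q/x)^{1-1/d}$ on $(0,\infty)$. It is the maximum of two increasing functions, one for each term in $\Gamma$, whose roots are the two terms in \eqref{eq:alpha}. (For $\delta=0$ only the first is present.) Hence $\alpha$ is its unique root:
\begin{equation}\label{eq:fixed}
\alpha N=\Gamma(q/\alpha)^{1-1/d}.
\end{equation}
If $\alpha>1$, a constant output has error at most $\alpha$. Otherwise \eqref{eq:fixed} gives $1/\alpha\le N\le T$, and we take $K$ to be the power of two in $(1/(2\alpha),1/\alpha]$. Then \eqref{eq:alltimes} shows that $\On(T,q)\lesssim\alpha$.

\begin{remark}[Adaptive statistics]
The bounds \eqref{eq:residual} and \eqref{eq:hidden} do not involve the $F_i$, and the Laplace and Gaussian mechanisms compose adaptively \cite{DR,BS}. So the upper bound in Theorem~\ref{thm:offline} also holds when each statistic is chosen after seeing the earlier answers.
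\end{remark}

\begin{remark}[Infinite horizon]
For $j\ge1$, use a separate copy of the algorithm with horizon $2^j$ and parameters $(\e/(2j^2),\delta/(2j^2))$ to answer at times $2^{j-1}<t\le2^j$. The whole output is $(\e,\delta)$-DP. For one statistic and $\delta=0$, the error at every time $t\ge2$ is $\lesssim(\log^2t/(\e t))^{d/(2d-1)}$. We do not know whether a logarithmic loss is necessary here.
\end{remark}

\section{Proof of the lower bounds in Theorems \ref{thm:online} and \ref{thm:offline}}\label{sec:lower}

Both bounds follow from one statement.

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:standing}. Let $q,K\ge1$ be integers such that $k=qK$ satisfies
\[
k\le N\qquad\text{and}\qquad K\,\Gamma(k)^{1-1/d}\le N.
\]
There are optimal risks $F_1,\dots,F_q$ with the following property. For every $(\e,\delta)$-DP algorithm, online or not, there are a stream, an index $i$ and a time $t\in[T/2,T]$ such that
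\[
\E|A_{t,i}-F_i(\mu_t)|\gtrsim\Gamma(k)^{1-1/d}/N.
\]
If $K=1$, one can take $t=T$.
\end{proposition}

The case $K=1$ is the lower bound in Theorem~\ref{thm:offline}. For Theorem~\ref{thm:online}, the assumption $q\le\Gamma(N)^{1-1/d}$ says that the increasing function whose root is $\alpha$ is nonpositive at $q/N$. Therefore
\begin{equation}\label{eq:alphalower}
\alpha\ge q/N,
\end{equation}
and then \eqref{eq:fixed} gives $\alpha\le\Gamma(N)^{1-1/d}/N\le1$. Take $K=\lfloor1/\alpha\rfloor$. The hypotheses of Proposition~\ref{prop:lower} follow from \eqref{eq:alphalower} and \eqref{eq:fixed}. Since $\Gamma(qK)\ge\Gamma(q/\alpha)/2$, we obtain $\On(T,q)\gtrsim\alpha$.

\subsection{Encoding a secret}
Fix integers $s,\Delta\ge1$ such that $Q:=2^{64\Delta}\ge s$. A secret is a word $w\in[Q]^s$. Write $H(w,w')$ for the Hamming distance. The next two lemmas are proved in Appendix~\ref{sec:app}.

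\begin{lemma}[Code]\label{lem:code}
There are a finite set $V\subset[0,\frac14]\times[0,1]^{d-1}$, weights $\eta_z\in(0,1]$ for $z\in V$, and sets $S_w\subset V$ for $w\in[Q]^s$ with the following properties. Here $\eta(S)=\sum_{z\in S}\eta_z$, and $c_0\in(0,\frac14]$ is an absolute constant.
\begin{enumerate}
\item $\|z-z'\|_\infty\ge\eta_z+\eta_{z'}$ for distinct $z,z'\in V$.
\item $|S_w|\le7s\Delta$, and $|S_w\triangle S_{w'}|\le14\Delta$ whenever $H(w,w')=1$.
\item $\eta(S_w\triangle S_{w'})\ge c_0(\sqrt s\Delta)^{1-1/d}\min\{1,H(w,w')/\sqrt s\}$ for all $w,w'$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Queries]\label{lem:queries}
If $k\ge10^5s\Delta$, there are functions $\phi_1,\dots,\phi_k:[Q]^s\to[-1,1]$ such that
\begin{enumerate}
\item $|\phi_j(w)-\phi_j(w')|\le2\min\{1,H(w,w')/\sqrt s\}$ for all $j,w,w'$;
\item $\frac1k\sum_j|\phi_j(w)-\phi_j(w')|\ge\frac1{20}$ whenever $H(w,w')\ge s/4$.
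\end{enumerate}
\end{lemma}

Let $R=\lfloor1/\e\rfloor$, $n_0=7s\Delta R$ and $o=(\frac12,0,\dots,0)$. The dataset $\cX_w$ consists of $R$ copies of each point of $S_w$, padded to size $n_0$ with copies of $o$, and listed in uniformly random order.

\begin{lemma}\label{lem:decode}
Let $\phi_1,\dots,\phi_k$ be as in Lemma~\ref{lem:queries}, and suppose $\delta\le\e e^{-20\Delta}$. Every $(\e,\delta)$-DP algorithm $\cB:\Omega^{n_0}\to\R^k$ satisfies
\[
\max_{w,j}\E|\cB_j(\cX_w)-\phi_j(w)|\ge\frac1{200}.
\]
\end{lemma}

\begin{proof}
Suppose not. Let $\widehat w$ minimize $\frac1k\sum_j|\cB_j-\phi_j(\cdot)|$, with ties broken in a fixed way. By Markov's inequality, this average is less than $1/40$ at the true secret $w$ with probability at least $4/5$. On that event $H(\widehat w,w)<s/4$, by Lemma~\ref{lem:queries}(2). So for uniform $w$ there is a position $i$ with $\PP(\widehat w_i=w_i)\ge3/5$.

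Let $w'$ be $w$ with its $i$-th letter reset to $1$. By Lemma~\ref{lem:code}(2), the random orderings of $\cX_w$ and $\cX_{w'}$ can be coupled to differ in at most $14\Delta R$ positions. For fixed $w$, inequality \eqref{eq:group} gives
\[
\PP_{\cX_w}(\widehat w_i=w_i)\le e^{14\Delta}\,\PP_{\cX_{w'}}(\widehat w_i=w_i)+14\Delta e^{-6\Delta}.
\]
The word $w'$ does not depend on $w_i$. Averaging over $w$ yields
\[
\PP(\widehat w_i=w_i)\le e^{14\Delta}/Q+14\Delta e^{-6\Delta}<1/10,
\]
a contradiction.
\end{proof}

\subsection{A clock in the plane}
We need Lipschitz losses, one for each $m$, such that along a fixed sequence of points the $m$-th loss is best by a constant margin at step $m$. The next lemma provides them, up to additive offsets.

\begin{lemma}[Clock]\label{lem:clock}
There are distinct points $z_1,z_2,\ldots\in[\frac34,1]\times[0,1]^{d-1}$ and a function $\psi:\Z\to\R$ such that $\psi(0)=0$, $\psi(l)\ge2$ for $l\ne0$, and the increments $\gamma(l)=\psi(l)-\psi(l-1)$ satisfy $|\gamma|\le2\pi$ and
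\[
|\gamma(l-m)-\gamma(l'-m)|\le64\pi\|z_l-z_{l'}\|_\infty\qquad(l,l'\ge1,\ m\in\Z).
\]
\end{lemma}

\begin{proof}
Let
\[
\psi(l)=\sum_{a\ge1}\big(1-\cos(2\pi l/2^a)\big).
\]
The series converges and its terms are nonnegative. If $l$ is an odd multiple of $2^v$, the term $a=v+1$ equals $2$. The $a$-th term has period $2^a$ and increments at most $2\pi2^{-a}$ in absolute value, so $|\gamma|\le2\pi$. If $l-l'$ is an odd multiple of $2^v$, the terms with $a\le v$ cancel, and
\[
|\gamma(l-m)-\gamma(l'-m)|\le4\pi2^{-v}.
\]

Write $l=\sum_{a\ge0}l_a4^a$ in base $4$. Let $p_0,\dots,p_3$ be the four points of $\{0,1\}^2\times\{0\}^{d-2}$, and set
\[
z_l=(\tfrac34,0,\dots,0)+\tfrac18\sum_{a\ge0}3^{-a}p_{l_a}.
\]
If $l-l'$ is an odd multiple of $2^v$, the first digit where $l$ and $l'$ differ has index $a=\lfloor v/2\rfloor$. Hence
\[
\|z_l-z_{l'}\|_\infty\ge\tfrac18\big(3^{-a}-\tfrac12\,3^{-a}\big)\ge2^{-v}/16.\qedhere
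\]
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Suppose first that $k<10^5$. Let every $F_i$ be the mean of the first coordinate. Compare the zero stream with a stream in which $R$ points are replaced by $(1,0,\dots,0)$. If both had expected error below $R/(20T)$ at time $T$, the event $\{A_{T,1}\ge R/(2T)\}$ would have probability at most $0.1$ on the first and at least $0.9$ on the second. Then \eqref{eq:group} would give $0.9\le0.1e+eR\delta$, which is false because $R\delta\le1/T$. So the error is $\gtrsim1/N$, as required. From now on $k\ge10^5$.

\emph{Parameters.} Set
\[
k_0=\lfloor10^{-5}k\rfloor,\qquad\Delta=\min\{k_0,\lfloor\lambda/40\rfloor\},\qquad s=\lfloor k_0/\Delta\rfloor.
\]
Since $\lambda\ge2\log T$ and $T$ is large, $\Delta\ge1$. We have $k\ge10^5s\Delta$ and
\[
\Gamma(k)\lesssim\sqrt s\Delta\le\Gamma(k).
\]
If $\Delta=k_0$, then $s=1\le Q$. Otherwise $\Delta\ge\lambda/80$, so $Q\ge e^{\lambda/2}\ge T\ge s$. Also $\delta/\e\le\delta T\le e^{-\lambda/2}\le e^{-20\Delta}$. Thus Lemmas~\ref{lem:code}--\ref{lem:decode} apply. Index the $k$ queries as $\phi_{m,i}$ with $m\le K$ and $i\le q$. Define
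\[
G=\tfrac12c_0R(\sqrt s\Delta)^{1-1/d},\qquad B=\lfloor T/(4K)\rfloor,\qquad T_0=T-n_0-KB .
\]
Then $G\asymp\Gamma(k)^{1-1/d}/\e$. Since $\Gamma(k)^{1-1/d}\ge k^{1/4}\ge4$, the hypothesis on $K$ gives $K\le T/4$, and then
\[
B\ge\frac T{8K}\ge\frac{\Gamma(k)^{1-1/d}}{8\e}\ge G.
\]
The hypothesis $k\le N$ gives $n_0\le T/4$, so $T_0\ge T/2$. By Lemmas~\ref{lem:code}(3) and~\ref{lem:queries}(1),
\begin{equation}\label{eq:dominate}
G\,|\phi_{m,i}(w)-\phi_{m,i}(y)|\le R\,\eta(S_w\triangle S_y)\qquad(w,y\in[Q]^s).
\end{equation}

\emph{The stream.} Let $o'=(\frac12,1,0,\dots,0)$. The stream for the secret $w$ begins with $\cX_w$. It continues with $T_0$ copies of $o'$, then $B$ copies of $z_1$, then $B$ copies of $z_2$, and so on up to $z_K$. The $l$-th of these blocks ends at time $\tau_l=n_0+T_0+lB\in[T/2,T]$, and $\tau_K=T$.

\emph{The statistics.} For $i\le q$, $m\le K$ and $y\in[Q]^s$, define a loss $f=f_{i,m,y}$ by
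\begin{gather*}
f(z)=\begin{cases}-\eta_z,&z\in S_y,\\ \eta_z,&z\in V\setminus S_y,\end{cases}\qquad f(o)=0,\qquad f(z_l)=\gamma(l-m)\quad(l\le K),\\
f(o')=\frac{R\,\eta(S_y)+G\phi_{m,i}(y)+B\psi(-m)}{T_0}.
\end{gather*}
We have $|f(o')|\le(n_0+G+2\pi KB)/T_0\le1+\pi$, so $|f|\le2\pi$ at all these points. The sets $V$, $\{o\}$, $\{o'\}$ and $\{z_1,\dots,z_K\}$ are at mutual distance at least $1/4$. With Lemmas~\ref{lem:code}(1) and~\ref{lem:clock}, this shows that $f$ is $64\pi$-Lipschitz. Extend it to $\Omega$ with the same constant, and define the optimal risks
\[
F_i(\mu)=\min_{m,y}\frac1{64\pi}\int f_{i,m,y}\,d\mu .
\]

\emph{Their values.} The sum of $f_{i,m,y}$ over $\cX_w$ is $R\,\eta(S_w\triangle S_y)-R\,\eta(S_y)$. Its sum over the first $l$ clock blocks telescopes to $B\psi(l-m)-B\psi(-m)$. Adding the copies of $o'$ gives
\[
\sum_{t\le\tau_l}f_{i,m,y}(x_t)=R\,\eta(S_w\triangle S_y)+G\phi_{m,i}(y)+B\psi(l-m).
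\]
For $m\ne l$, the right side is at least $2B-G\ge G\ge G\phi_{l,i}(w)$. For $m=l$, it is at least $G\phi_{l,i}(w)$ by \eqref{eq:dominate}, with equality at $y=w$. Therefore
\[
F_i(\mu_{\tau_l})=\frac{G}{64\pi\tau_l}\,\phi_{l,i}(w).
\]

The part of the stream after $\cX_w$ is fixed. Hence the numbers $64\pi\tau_lA_{\tau_l,i}/G$ form an $(\e,\delta)$-DP function of the first $n_0$ points. By Lemma~\ref{lem:decode}, for some $w,l,i$ and some ordering of $\cX_w$,
\[
\E|A_{\tau_l,i}-F_i(\mu_{\tau_l})|\ge\frac{G}{200\cdot64\pi T}\gtrsim\frac{\Gamma(k)^{1-1/d}}N.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:many}}\label{sec:many}

The quantity $\On(T,q)$ is nondecreasing in $q$. Theorem~\ref{thm:online} with $\lfloor\Gamma(N)^{1-1/d}\rfloor$ statistics, together with \eqref{eq:alphalower}, gives $\On(T,q)\gtrsim\Gamma(N)^{1-1/d}/N$. This is the lower bound in both parts.

For the upper bounds we modify Algorithm~\ref{alg:main}, taking $K=2^\kappa\in(T/2,T]$. Consecutive checkpoints are then at most two steps apart. As in Proposition~\ref{prop:accuracy}, it suffices to bound the error at checkpoints.

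\subsection{Pure privacy}
Choose $r$ with $N\le2^r<2N$, and let $D=r$. For $|\theta|=r-a$, replace $n_{\theta0}(t_l)$ in \eqref{eq:counts} by $n_{\theta0}(t_{l^*})$, where $l^*$ is the first element of the shortest interval of $\cI_a$ containing $l$.

In the proof of Proposition~\ref{prop:privacy}, we have $l^*\ge l_0$ exactly when $l$ is covered by $\cJ_a$. So the shift $b$ now makes the two arrays identical. By Lemma~\ref{lem:shift}, the sequence $(\nu_l)$ is itself $\e$-DP, and we can output $F_i(\nu_l)$ without further noise.

At depth $r-a$, the modified counts omit $t_l-t_{l^*}\le2T4^{-a}$ points. By Lemma~\ref{lem:consistency} and the noise estimate in \eqref{eq:hidden},
\[
t_l\,\E W_1(\nu_l,\mu_{t_l})\lesssim Th_r+\sum_{a=1}^rh_{r-a}T4^{-a}+\frac{2^{r(1-1/d)}}\e\lesssim TN^{-1/d}.
\]
This proves part (1).

\subsection{Approximate privacy}
Let $r=\lceil\log_2\sqrt{T\lambda}\rceil$, and define $D$ and $h$ from $r$ as in Algorithm~\ref{alg:main}. Let each $\cI_a$ contain all dyadic intervals, and take $\xi_{\theta,I}\sim\Lap(8(\kappa+1)a^2/\e)$. The shift $b$ still costs at most $\e/2$. The sets $\cE_a$ are now empty, so \eqref{eq:residual} gives $t_lW_1(\nu_l,\nu'_l)\le h$ for every $l$.

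We use the sparse vector algorithm \cite[Section 3.6]{DR}. It compares adaptively chosen queries with a threshold and halts after $J$ positive answers. Each comparison is perturbed by two Laplace variables of scale $O(h\sqrt{J\lambda}/\e)$. Its transcripts are $(\e/2,\delta)$-close on any two inputs on which every query differs by at most $h$.

Let $\cC$ initially be the set of all streams of length $T$ in the grid $\{0,1/T,\dots,1\}^d$. Put
\[
J=1+\lceil\log_2|\cC|\rceil\lesssim T\log T,\qquad\beta=C_d\,2^{r(1-1/d)}\log^3(qT)/\e,
\]
where $C_d$ is large. To answer $F_i$ at checkpoint $l$, assign to each candidate in $\cC$ the value $t_lF_i$ at the empirical measure of its first $t_l$ points. Let $M$ be a median attained by one of these values. Test $t_lF_i(\nu_l)-M$, and then its negative, against the threshold $3\beta$. As soon as a test is positive, discard the candidates with value at most $M$ (first test) or at least $M$ (second test), and start again with the same $(l,i)$. If both tests are negative, output $M/t_l$. If the algorithm halts or $\cC$ becomes empty, output the values of the $F_i$ at a fixed measure from then on.

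The outputs are functions of the transcript, so the algorithm is $(\e,\delta)$-DP by Lemma~\ref{lem:shift}.

Since $\lambda\le N\le T$, the number of Laplace variables is polynomial in $qT$. With probability at least $1-T^{-2}$, each is at most $O(\log(qT))$ times its scale. On this event, every comparison is perturbed by at most $\beta$, because $h\sqrt{J\lambda}\lesssim2^{r(1-1/d)}\sqrt{\log T}$. Summing over cells as in \eqref{eq:hidden} also gives $t_lW_1(\nu_l,\mu_{t_l})\le\beta-1$ for all $l$.

Consequently, the candidate obtained by rounding the true stream always has value within $\beta$ of $t_lF_i(\nu_l)$. A positive test means that the tested quantity is at least $2\beta$, so this candidate is never discarded. Each positive test removes at least half of $\cC$, so the algorithm does not halt. Two negative tests imply $|M-t_lF_i(\mu_{t_l})|\le5\beta$.

Outside this event the error is at most $1$, since every output is a value of $F_i$. Hence $\On(T,q)\lesssim\beta/T$, which proves part (2).

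\section{Time complexity}\label{sec:time}

We count real arithmetic operations and draws of Laplace or Gaussian variables. In Theorems~\ref{thm:online} and~\ref{thm:offline}, Algorithm~\ref{alg:main} is run with $qK\le N$. So $2^r\le2T$ and $D\lesssim\log T$.
\begin{itemize}
\item (Counts) Only nonzero counts are stored, and an arriving point changes $O(D)$ of them.
\item (Perturbation) The noise at one checkpoint takes $\sum_a2^{r-a}(2a+1)\lesssim T$ operations.
\item (Consistency) At depth $r$ or more, a cell without data passes all its mass to its right child. So the number of cells with positive mass grows by at most $T$ from one depth to the next. Thus $\nu_l$ has $O(T\log T)$ atoms and is computed in $O(T\log^2T)$ operations.
\item (Output) Each checkpoint requires $q$ evaluations of the statistics.
\end{itemize}
The total is $O(KT\log^2T)$ operations and $qK$ evaluations.

\begin{thebibliography}{99}

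\bibitem{ACS} A. Aamand, J. Y. Chen, and S. Silwal. Skirting additive error barriers for private turnstile streams. arXiv:2602.10360, 2026.

\bibitem{BDL} K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

\bibitem{Bes} A. S. Besicovitch. A problem on topological transformations of the plane. II. \emph{Proc. Cambridge Philos. Soc.}, 47:38--45, 1951.

\bibitem{BSV} M. Boedihardjo, T. Strohmer, and R. Vershynin. Private measures, random walks, and synthetic data. arXiv:2204.09167, 2022.

\bibitem{BS} M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem{CSS} T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.}, 14(3), 2011.

\bibitem{De} A. De. Lower bounds in differential privacy. In \emph{TCC}, 2012.

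\bibitem{DHZ} R. Ding, Y. He, and Y. Zhu. Minimax optimal differentially private synthetic data for smooth queries. arXiv:2602.01607, 2026.

\bibitem{DNPR} C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.

\bibitem{DR} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9(3--4):211--407, 2014.

\bibitem{FMTT} V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. In \emph{FOCS}, 2018.

\bibitem{HT} M. Hardt and K. Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem{HL} C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

\bibitem{HVZ23} Y. He, R. Vershynin, and Y. Zhu. Algorithmically effective differentially private synthetic data. In \emph{COLT}, 2023.

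\bibitem{HVZ24} Y. He, R. Vershynin, and Y. Zhu. Online differentially private synthetic data generation. arXiv:2402.08012, 2024.

\bibitem{HR} Z. Huang and A. Roth. Exploiting metric structure for efficient private query release. In \emph{SODA}, 2014.

\bibitem{JRSS} P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith. The price of differential privacy under continual observation. In \emph{ICML}, 2023. arXiv:2112.00828.

\bibitem{RaRe} A. Rahimi and B. Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.

\bibitem{RR} A. Roth and T. Roughgarden. Interactive privacy via the median mechanism. In \emph{STOC}, 2010.

\bibitem{SS} M. Sipser and D. A. Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory}, 42(6):1710--1722, 1996.

\bibitem{SU} T. Steinke and J. Ullman. Between pure and approximate differential privacy. \emph{J. Privacy and Confidentiality}, 7(2), 2016.

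\bibitem{Zou} Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

\end{thebibliography}

\appendix

\section{Additional proofs for the lower bound}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
The code has levels $j=0,\dots,4\Delta$. Level $j$ spends $\Delta_j$ points per letter, separates words at Hamming distance up to $H_j$, and has $M_j$ sites, where
\[
\Delta_j=\Big\lceil\frac{\Delta}{(j+1)^2}\Big\rceil,\qquad H_j=\sqrt s\,2^{j^3},\qquad M_j=\big\lceil2H_j\Delta\,2^{600(j+1)^2}\big\rceil.
\]
Note that $\sum_j\Delta_j\le2\Delta+4\Delta+1\le7\Delta$ and $H_{4\Delta}\ge Q\ge s$.

\emph{Sites.} Let $V_j$ consist of $M_j$ points of a grid of spacing $2^{-j-4}M_j^{-1/d}$ in the cube
\[
[2^{-j-3},3\cdot2^{-j-4}]\times[0,2^{-j-4}]^{d-1}.
\]
Give each the weight $\eta^{(j)}=2^{-j-6}M_j^{-1/d}$, and let $V=\bigcup_jV_j$. The $j$-th cube is at distance at least $2^{-j-5}$ from all later cubes, so (1) holds. Since $d\ge2$,
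\begin{equation}\label{eq:eta}
\eta^{(j)}\ge(\sqrt s\Delta)^{-1/d}\,2^{-j-7-j^3/2-300(j+1)^2}.
\end{equation}

\emph{Expansion.} Fix $j$. For each pair $(i,v)\in[s]\times[Q]$, draw $\Delta_j$ sites of $V_j$ independently and uniformly. Consider a set of $u$ pairs with $1\le u\le2H_j$, and list its $u\Delta_j$ draws. Given the earlier draws, each draw repeats one of them with probability at most $u\Delta_j/M_j\le2^{-600(j+1)^2}$. So at least a quarter of the draws are repeats with probability at most
\[
2^{u\Delta_j}\,2^{-150(j+1)^2u\Delta_j}\le2^{-149u\Delta}.
\]
There are at most $(sQ)^u\le2^{128u\Delta}$ sets of $u$ pairs, and $\sum_{u\ge1}2^{-21u\Delta}<1$. We can therefore fix the draws so that, for every such set, fewer than a quarter are repeats. Then at least $u\Delta_j/2$ sites are drawn exactly once by that set.

\emph{Codewords.} Let $S_w$ be the set of sites, over all levels, drawn an odd number of times in total by the pairs $(1,w_1),\dots,(s,w_s)$. Property (2) follows from $\sum_j\Delta_j\le7\Delta$.

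For (3), let $H=H(w,w')\ge1$, and let $j$ be the least level with $H\le H_j$. The set $S_w\triangle S_{w'}$ consists of the sites drawn an odd number of times by the $2H$ pairs $(i,w_i)$, $(i,w'_i)$ with $w_i\ne w'_i$. By expansion,
\[
\eta(S_w\triangle S_{w'})\ge\eta^{(j)}H\Delta_j.
\]
If $j=0$, then by \eqref{eq:eta} this is at least $2^{-307}(\sqrt s\Delta)^{1-1/d}H/\sqrt s$. If $j\ge1$, then $H>\sqrt s\,2^{(j-1)^3}$, so it is at least
\[
(\sqrt s\Delta)^{1-1/d}\cdot\frac{2^{(j-1)^3-j-7-j^3/2-300(j+1)^2}}{(j+1)^2}.
\]
The last fraction is positive and tends to infinity with $j$. It is therefore bounded below by a positive absolute constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:queries}]
Let $\omega$ be uniform on $[0,2\pi]$, and let $\sigma_{i,v}$, $(i,v)\in[s]\times[Q]$, be uniform signs, all independent. Define
\[
\phi(w)=\cos\Big(\omega+\frac1{\sqrt s}\sum_{i=1}^s\sigma_{i,w_i}\Big).
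\]
Every realization satisfies (1). Suppose $H=H(w,w')\ge s/4$. Average first over $\omega$ and then over the signs, and use $0\le\cos x\le e^{-x^2/2}$ on $[0,1]$. This gives
\[
\E\big(\phi(w)-\phi(w')\big)^2=1-\cos^{2H}(s^{-1/2})\ge1-e^{-H/s}\ge\frac15 .
\]
Since $|\phi(w)-\phi(w')|\le2$, it follows that $\E|\phi(w)-\phi(w')|\ge1/10$.

Take $k$ independent copies of $\phi$. By Hoeffding's inequality, (2) fails for a given pair $w,w'$ with probability at most $e^{-k/800}$. There are at most $Q^{2s}=2^{128s\Delta}$ pairs, and $2^{128s\Delta}e^{-k/800}<1$ when $k\ge10^5s\Delta$. So some realization satisfies (2) for all pairs.
\end{proof}

\end{document}
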